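# Optimal Performance of One-Shot $\ell_1$ Regularization for Sparse Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Axiotis and Yasuda proved that a sequence of Group LASSO problems, each selecting one feature, simulates Orthogonal Matching Pursuit. They asked whether a single LASSO solution has a comparable guarantee, and whether nuclear norm regularization has one. We answer both questions. If a convex function has restricted condition number $\kappa$, then refitting one LASSO solution with $s$ features achieves a $\min\{1,s/(\kappa k)\}$ fraction of the best $k$-sparse improvement. In particular, $\lceil\kappa k\rceil$ features match the best $k$-sparse value with no additive error. The best previous bound we know of, for any efficient algorithm, is $(2\kappa-1)k$. We prove that our tradeoff is optimal, including the constant, among algorithms making $n^{o(k)}$ value and gradient queries.

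We also determine the threshold for the smaller condition number $\kappa_1$, in which smoothness is measured one feature at a time. Rounding one LASSO solution gives sparsity $2\kappa_1k$, a different regularizer gives $(2\kappa_1-1)k+2$, and sparsity $(2\kappa_1-1-\varepsilon)k$ requires $n^{\Omega(k)}$ queries. All upper bounds hold for sparsity, group sparsity and rank.

## 1 Introduction

Feature selection, structured pruning and low rank fitting all ask for a small model with low loss. Let $l$ be a convex differentiable function on an $n$-dimensional Euclidean space, and let $\mathsf{OPT}=\min_{\|\beta\|_0\le k}l(\beta)$. Given a budget $s$, we seek $\tilde\beta$ with $\|\tilde\beta\|_0\le s$ and

$$l(0)-l(\tilde\beta)\ \ge\ \gamma\,\big(l(0)-\mathsf{OPT}\big). \tag{1}$$

The case $\gamma=1$ is the *bicriteria* problem of matching the best $k$-sparse value with $s$ features.

We treat two notions of sparsity together. In the *group case*, the coordinates are partitioned into $t$ groups, and $\sigma_1(\beta)\ge\dots\ge\sigma_t(\beta)$ are the Euclidean norms of the groups of $\beta$. In the *matrix case*, they are the $t$ singular values of $\beta$. In both cases $\beta=\sum_i\sigma_i(\beta)a_i$ for orthonormal $a_1,\dots,a_t$, which are unit vectors on distinct groups or the rank one factors of an SVD. We call $(a_i)$ a *frame* of $\beta$. We write $\|\beta\|_0$ for the number of nonzero $\sigma_i(\beta)$, $\|\beta\|_1$ for their sum, and $\|\beta\|$ for the Euclidean norm. The problem

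$$\min_\beta\ l(\beta)+\lambda\|\beta\|_1 \tag{2}$$

then covers the LASSO [Tib96], the Group LASSO [YL06] and nuclear norm regularization [RFP10]. We call $(\lambda,\beta)$ a *LASSO pair* if $\lambda\ge0$ and $\beta$ solves (2).

Let $\mu_r$ and $L_r$ be the strong convexity and smoothness constants of $l$ along $r$-sparse directions (Definition 2.1). Throughout, $k\ge1$, $1\le s\le t$, and

$$\mu=\mu_{s+k}>0,\qquad \kappa=L_s/\mu,\qquad \kappa_1=L_1/\mu,\qquad \kappa_2=L_2/\mu .$$

### 1.1 Related work: prior guarantees for sparse convex optimization

The main theorem of Axiotis and Yasuda [AY23], which extends [YBC+23], shows that the Group Sequential LASSO makes the same choices as Group Orthogonal Matching Pursuit (OMP). It therefore achieves $\gamma=1-e^{-s/(\kappa_1k)}$, using $s$ different regularized problems. This factor never reaches $1$, and additive error $\varepsilon$ costs sparsity $\kappa_1k\log((l(0)-\mathsf{OPT})/\varepsilon)$. Their variant with replacement needs sparsity $(\kappa_2^2+1)k$. The argument concerns only the moment when the first new feature enters the solution, and they leave the following open.

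**Question 1.** Does a single solution of (2) give a guarantee of the form (1)? Is the same true for the nuclear norm?

Better bicriteria bounds are known for methods other than the LASSO.

- Liu and Barber [LB20] show that $\ell_q$ thresholding succeeds when $s>(2\kappa-1)k$, for both sparsity and rank, and that no thresholding operator does better in their framework. They measure $\kappa$ between pairs of $s$-sparse points and do not assume global convexity.
- Axiotis and Sviridenko [AS20] obtain sparsity $(12\kappa_2+6)k$, which is better when $L_s\gg L_2$. In [AS22] they give a faster algorithm with sparsity $O(\kappa k)$, and a rank bound with an additional logarithmic term.

In the other direction, Lin, Mirrokni and Woodruff [LMW26] rule out any fixed sublinear power of the condition number for least squares, assuming a form of the Small-Set Expansion Hypothesis. This identifies the exponent but not the threshold.

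**Question 2.** Exactly how much sparsity does an efficient algorithm need in order to achieve (1)?

### 1.2 Our results

Call a LASSO pair *$s$-critical* if $\|\beta\|_0\le s$ and $\sigma_s(\nabla l(\beta))=\lambda$. Every LASSO pair with $\|\beta\|_0=s$ is $s$-critical. The definition also handles ties, where several features enter together and the support size skips $s$.

> **Algorithm 1: One-shot LASSO with refitting.**
> 1. Find an $s$-critical pair $(\lambda,\beta)$.
> 2. Let $(a_i)$ be a frame of $\beta-\nabla l(\beta)$.
> 3. Return the minimizer of $l$ on $\operatorname{span}(a_1,\dots,a_s)$.

The algorithm does not use $k$, $\mu$ or $L_s$. In the group case, refitting all coordinates of the $s$ selected groups can only lower the loss further.

**Theorem 1.1 (One-shot LASSO).** An $s$-critical pair exists. For every such pair, the output of Algorithm 1 is $s$-sparse and satisfies (1) with

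$$\gamma=\min\Big\{1,\ \frac{s}{\kappa k}\Big\}.$$

In particular, $l(\tilde\beta)\le\mathsf{OPT}$ whenever $s\ge\kappa k$.

*Proof.* See Section 3. ∎

This answers Question 1, without the strict convexity assumed in [AY23]. For $s\ge k$ the proof compares only $s$-sparse points, so the theorem also holds with the condition number of [LB20]. It thus lowers their threshold from $2\kappa-1$ to $\kappa$ for convex $l$. Some postprocessing is necessary: for $l(\beta)=\frac12\|\beta\|^2-\sum_i\beta_i$, every LASSO solution is zero or fully dense.

With correlated features, $L_s$ can be as large as $sL_1$. A different point on the LASSO path then gives a bound in terms of $L_1$ alone. Let $B(\beta)=\sum_{i>k}\sigma_i(\beta)$, and call a LASSO pair *balanced* if $\lambda=\mu B(\beta)/k$.

> **Algorithm 2: One-shot LASSO with rounding.**
> 1. Find a balanced pair $(\lambda,\beta)$ and a frame $(a_i)$ of $\beta$. If $B(\beta)=0$, return $\beta$.
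> 2. Set $q=s-k$, $\tau=\sum_{i>k}\sigma_i(\beta)a_i$ and $x=\beta$.
> 3. Repeat $q$ times: replace $x$ by the point of least loss among $x+(B(\beta)a_i-\tau)/q$, $i>k$.
> 4. Return $x$.

**Theorem 1.2 (Smoothness in one feature).** A balanced pair exists. If $s\ge2\kappa_1k$, then for every such pair the output of Algorithm 2 is $s$-sparse and has loss at most $\mathsf{OPT}$.

*Proof.* See Section 4. ∎

Since $L_1\le L_2$, this improves on both $(\kappa_2^2+1)k$ and $(12\kappa_2+6)k$. Appendix A implements Algorithms 1 and 2 by bisection on $\lambda$, reaching additive error $\varepsilon$ in time polynomial in $n$ and $\log(1/\varepsilon)$. Changing the regularizer saves about $k$ more features.

**Theorem 1.3 (Sharp threshold for $\kappa_1$).** Suppose $s\ge(2\kappa_1-1)k+2$. A deterministic algorithm finds an $s$-sparse point of loss at most $\mathsf{OPT}+\varepsilon$ in time polynomial in $n$, $\kappa_1$ and $\|\nabla l(0)\|^2/(\mu\varepsilon)$.

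*Proof.* See Appendix B. ∎

Theorems 1.1 and 1.3 are tight already when every group is a single coordinate. Below, a *query* returns $l(x)$ and $\nabla l(x)$ at any point $x$, sparse or not.

**Theorem 1.4 (Lower bounds).** Fix $\bar\kappa>1$ and $\varepsilon\in(0,1)$. There are $c>0$ and $k_0$ such that the following holds for all $k\ge k_0$ and $n\ge k^2$. Consider any randomized algorithm that makes at most $n^{ck}$ queries and outputs an $s$-sparse vector in $\mathbb R^n$.

- **(a)** There is a strongly convex $l$ with $L_n/\mu_n\le\bar\kappa$ on which it achieves $\gamma=(1+\varepsilon)s/(\bar\kappa k)$ with probability at most $n^{-ck}$.
- **(b)** If $k\le s\le(2\bar\kappa-1-\varepsilon)k$, there is a strongly convex $l$ with $L_1/\mu_{s+k}\le\bar\kappa$ on which it achieves $\gamma=1-c$ with probability at most $n^{-ck}$.

*Proof.* See Section 5. ∎

In the query model, this answers Question 2 for every $\gamma$ in terms of $\kappa$, and for $\gamma=1$ in terms of $\kappa_1$. No complexity assumption is needed. Unlike [LMW26], it does not apply to explicitly given least squares instances.

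#### 1.2.1 Techniques

A sparse LASSO solution has loss at most $\mathsf{OPT}+k\lambda^2/(2\mu)$. This is a deterministic form of the usual LASSO oracle inequality [BRT09, KLT11]. Statistical analyses go on to bound $\lambda$ by a noise level, which is unavailable here. Instead we use that the gradient has norm exactly $\lambda$ on each of $s$ features, so refitting gains at least $s\lambda^2/(2L_s)$. Once $s\ge\kappa k$, the gain covers the loss whatever the value of $\lambda$.

For Theorem 1.2 the LASSO solution may be dense, so restricted strong convexity does not directly compare it with the optimum. We sparsify it by Maurey's method [Pis81], which was used for sparse optimization in [SSZ10], and subtract the same random error from the optimum. The resulting displacement is sparse. This step resembles the transfer principle for quadratic forms in [Oli16]. Theorem 1.3 combines it with Tillé's elimination sampling [Til96] and Frank–Wolfe type steps on a regularizer derived from the $k$-support norm [AFS12].

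The lower bound hides a random $k$-set, as in query lower bounds for submodular optimization [NW78]. As in [LMW26], the linear term treats all coordinates equally, and the indicator of the hidden set is a direction of low curvature. We make that curvature invisible outside a cone which queries almost never hit.

#### 1.2.2 Connections to the Sequential LASSO

Theorem 1.1 contains the sequential guarantee as a special case. For a set $F$ of groups, let $v(F)$ be the minimum of $l$ over vectors supported on $F$. For $\beta$ supported outside $F$, let $l_F(\beta)=\min_w l(\beta+w)$, with $w$ supported on $F$. Problem (2) for $l_F$ is the Group LASSO with $F$ left unpenalized.

**Corollary 1.5.** Suppose $s\le t-|F|$ and $\mu_{|F|+s+k}>0$. Applied to $l_F$, Algorithm 1 selects a set $S$ of $s$ groups with

$$v(F\cup S)-\mathsf{OPT}\le(1-\gamma)\big(v(F)-\mathsf{OPT}\big),\qquad \gamma=\min\Big\{1,\frac{s\,\mu_{|F|+s+k}}{kL_s}\Big\}.$$

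*Proof.* The function $l_F$ is convex. If $w$ is optimal for $\beta$, then $l_F\le l(\cdot+w)$ with equality at $\beta$. Hence $l_F$ is differentiable and inherits $L_s$. Since $\nabla l(\beta+w)$ vanishes on $F$, the function $l_F$ is $\mu_{|F|+s+k}$-strongly convex along $(s+k)$-sparse directions. Finally, $l_F(0)=v(F)$, and the best $k$-sparse value of $l_F$ is at most $\mathsf{OPT}$. Apply Theorem 1.1. ∎

For $s=1$, the pair $(\sigma_1(\nabla l_F(0)),0)$ is critical and selects the OMP group. Iterating recovers the approximation factor of [AY23].

#### 1.2.3 Applications to column subset selection

As observed in [AY23], selecting columns of a matrix $X$ is a group-sparse problem for $V\mapsto \mathrm{loss}(X-XV)$, with the rows of $V$ as groups. Theorems 1.1 and 1.2 lower their accuracy-independent bound of $(\kappa_2^2+1)k$ columns to $\min\{\kappa,2\kappa_1\}k$.

For example, take the squared Frobenius loss and unit columns, and let $\nu_r$ be the least eigenvalue of the Gram matrix of any set of at most $r$ columns. Then $L_1=2$ and $\mu_r=2\nu_r$. If $s\ge2k/\nu_{s+k}$, Algorithm 2 finds at most $s$ columns that reconstruct $X$ as well as the best $k$.

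### 1.3 Related work: refitting and rounding

Refitting the LASSO is a standard practice [EHJT04, Mei07]. Belloni and Chernozhukov [BC13] analyze it in a statistical model, and they use the optimality conditions together with sparse eigenvalues to bound the support size. Their conclusions are error rates in terms of the noise. Selecting the largest entries of $\nabla l(0)$ is another one-shot method, with guarantees at $s=k$ [DK11, EKDN18]. Rounding the $k$-support relaxation of sparse ridge regression is studied in [YL26], where the guarantees depend on the rank of the design.

### 1.4 Open directions

When only $\kappa_1$ is bounded and $s$ is below the threshold of Theorem 1.3, we do not improve the OMP factor $1-e^{-s/(\kappa_1k)}$. Theorem 1.4(a) shows that this factor is optimal to first order in $s/(\kappa_1k)$, but the exact curve is open. We also do not know whether the constants in Theorem 1.4 are the right ones for explicit least squares instances, or for rank constraints.

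## 2 Preliminaries

### 2.1 Restricted strong convexity and smoothness

We use the definition of [AY23].

**Definition 2.1.** The constants $\mu_r$ and $L_r$ are any numbers such that, for all $x$ and all $r$-sparse $\Delta$,

$$\frac{\mu_r}{2}\|\Delta\|^2\le l(x+\Delta)-l(x)-\langle\nabla l(x),\Delta\rangle\le\frac{L_r}{2}\|\Delta\|^2 .$$

Note that $\kappa,\kappa_1\ge1$. Every $(s+k)$-sparse $x$ with $l(x)\le l(0)$ has $\|x\|\le2\|\nabla l(0)\|/\mu$. Hence $\mathsf{OPT}$ is attained at some $k$-sparse $\beta^*$. We write

$$Q_x(y)=\langle\nabla l(x),y-x\rangle+\frac\mu2\|y-x\|^2 .$$

Any $\Delta$ is the average of the $t$ one-sparse vectors $t\sigma_i(\Delta)a_i$. By convexity, $l$ is therefore $tL_1$-smooth in all directions, and $\nabla l$ is $tL_1$-Lipschitz.

### 2.2 Frames and soft thresholding

Sparsity is subadditive, and $\langle x,y\rangle\le\sum_i\sigma_i(x)\sigma_i(y)$. For groups the latter follows from the Cauchy–Schwarz and rearrangement inequalities, and for matrices it is von Neumann's trace inequality. Consequently

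$$\|x-y\|^2\ge\sum_i\big(\sigma_i(x)-\sigma_i(y)\big)^2. \tag{3}$$

If $(a_i)$ is a frame of $z$, the unique minimizer of $\lambda\|\beta\|_1+\frac12\|\beta-z\|^2$ is $\mathcal S_\lambda(z)=\sum_i(\sigma_i(z)-\lambda)_+a_i$; see [CCS10, Theorem 2.1] for matrices. This proximal map is $1$-Lipschitz in $z$ and $\sqrt t$-Lipschitz in $\lambda$.

Comparing optimality conditions shows that $(\lambda,\beta)$ is a LASSO pair exactly when $\beta=\mathcal S_\lambda(z)$ for $z=\beta-\nabla l(\beta)$. In that case, in any frame of $z$,

$$\beta=\sum_i(\sigma_i(z)-\lambda)_+\,a_i,\qquad-\nabla l(\beta)=\sum_i\min\{\sigma_i(z),\lambda\}\,a_i. \tag{4}$$

## 3 One-shot LASSO with refitting

This section proves Theorem 1.1.

### 3.1 Choosing the regularization

Let $\Theta_1(z)=\sigma_s(z)$. Let $\Theta_2(z)$ be the unique $\theta\ge0$ with $\sum_{i>k}(\sigma_i(z)-\theta)_+=k\theta/\mu$. By (4), a LASSO pair is $s$-critical if $\lambda=\Theta_1(z)$, and balanced if $\lambda=\Theta_2(z)$.

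Both functions take values in $[0,\sigma_1(z)]$. Both are nondecreasing in each $\sigma_i(z)$, and they increase by at most $\delta$ when all $\sigma_i(z)$ increase by $\delta$. By (3), both are $1$-Lipschitz.

**Lemma 3.1 (Existence).** For each $\Theta\in\{\Theta_1,\Theta_2\}$ there is a LASSO pair with $\lambda=\Theta(\beta-\nabla l(\beta))$.

*Proof.* For $\eta>0$ let $l_\eta=l+\frac\eta2\|\cdot\|^2$. Problem (2) for $l_\eta$ has a unique solution $\beta^\lambda$. Adding the strong convexity inequalities at two solutions gives

$$\eta\|\beta^\lambda-\beta^{\lambda'}\|^2\le(\lambda-\lambda')\big(\|\beta^{\lambda'}\|_1-\|\beta^\lambda\|_1\big),$$

so $\lambda\mapsto\beta^\lambda$ is $(\sqrt t/\eta)$-Lipschitz. Thus

$$\psi(\lambda)=\Theta\big(\beta^\lambda-\nabla l_\eta(\beta^\lambda)\big)-\lambda$$

is continuous, and $\psi(0)\ge0$. At $\lambda_0=\sigma_1(\nabla l(0))$ the solution is $0$, so $\psi(\lambda_0)\le0$. Let $\lambda_\eta\in[0,\lambda_0]$ be a zero of $\psi$, with solution $\beta_\eta$.

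We can write $\beta_\eta=h+\tau$, where $h$ is $(s+k)$-sparse and $\|\tau\|\le k\lambda_0/\mu$. For $\Theta_1$ take $\tau=0$, and for $\Theta_2$ take the frame terms after the $k$-th. Since

$$l(0)\ge l(\beta_\eta)\ge l(\tau)+\langle\nabla l(\tau),h\rangle+\frac\mu2\|h\|^2,$$

the points $\beta_\eta$ are bounded independently of $\eta$. Take a convergent subsequence of $(\lambda_\eta,\beta_\eta)$ as $\eta\to0$. The equations $\beta=\mathcal S_\lambda(z)$ and $\lambda=\Theta(z)$, with $z=\beta-\nabla l(\beta)-\eta\beta$, pass to the limit. ∎

### 3.2 Comparison with the sparse optimum

**Lemma 3.2 (Cost of shrinkage).** Let $(\lambda,\beta)$ be a LASSO pair, and let $\tau=\sum_{i>k}\sigma_i(\beta)a_i$. Every $k$-sparse $y$ satisfies

$$Q_\beta(y)\ge-\frac{k\lambda^2}{2\mu}+\lambda B(\beta)+\frac\mu2\|\tau\|^2 .$$

*Proof.* Let $g=\nabla l(\beta)$. By (4), $-\langle g,\beta\rangle=\lambda\|\beta\|_1$ and $\sigma_1(g)\le\lambda$. The latter gives $\langle g,y\rangle\ge-\lambda\|y\|_1$. With $d_i=\sigma_i(\beta)-\sigma_i(y)$, inequality (3) yields

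$$Q_\beta(y)\ge\sum_i\Big(\lambda d_i+\frac\mu2d_i^2\Big).$$

Each term with $i\le k$ is at least $-\lambda^2/(2\mu)$. For $i>k$ we have $d_i=\sigma_i(\beta)$. ∎

*Proof of Theorem 1.1.* Existence is Lemma 3.1. Let $(\lambda,\beta)$ be $s$-critical. Both coefficient sequences in (4) are nonincreasing. Hence $\beta\in\operatorname{span}(a_1,\dots,a_s)$, and $\langle\nabla l(\beta),a_i\rangle=-\lambda$ for $i\le s$. The point

$$y=\beta+\frac{\lambda}{L_s}\sum_{i\le s}a_i \tag{5}$$

lies in the same span, and smoothness gives $l(y)\le l(\beta)-s\lambda^2/(2L_s)$.

The direction $\beta^*-\beta$ is $(s+k)$-sparse, so Lemma 3.2 gives

$$\mathsf{OPT}\ge l(\beta)+Q_\beta(\beta^*)\ge l(\beta)-\frac{k\lambda^2}{2\mu}.$$

Also $l(\beta)\le l(0)$, because $\beta$ solves (2). Averaging these two bounds on $l(\beta)$ with weights $\gamma$ and $1-\gamma$, we get

$$l(\tilde\beta)\le l(y)\le(1-\gamma)\,l(0)+\gamma\,\mathsf{OPT}+\frac{\lambda^2}{2}\Big(\frac{\gamma k}{\mu}-\frac{s}{L_s}\Big).$$

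The last term is nonpositive by the choice of $\gamma$. ∎

## 4 One-shot LASSO with rounding

This section proves Theorem 1.2.

### 4.1 Restricted strong convexity at dense points

A *rounding* of $x$ is a finite sequence of finitely valued random vectors $X_j$ with two properties. First, each $X_j$ is $1$-sparse and has nonrandom norm. Second, $x+\xi$ is always $s$-sparse, where

$$\xi=\sum_j\big(X_j-\mathbb E[X_j\mid\text{earlier steps}]\big).$$

Its *cost* is $C=\sum_j\|X_j\|^2$, and its *variance* is $W=\mathbb E\|\xi\|^2$.

**Lemma 4.1 (Smoothness).** For every point $w$ and either sign, $\mathbb E\,l(w\pm\xi)\le l(w)+L_1C/2$. Moreover, starting from $x$ and choosing the outcome of least loss at each step produces an $s$-sparse point of loss at most $l(x)+L_1C/2$.

*Proof.* Let $X$ be a random $1$-sparse vector and let $w'=w-\mathbb EX$. Smoothness at $w'$, followed by convexity, gives

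$$\mathbb E\,l(w'+X)\le l(w')+\langle\nabla l(w'),\mathbb EX\rangle+\frac{L_1}2\mathbb E\|X\|^2\le l(w)+\frac{L_1}2\mathbb E\|X\|^2 .$$

Apply this to each $\pm X_j$, conditionally on the earlier steps. For the second claim, note that the best outcome of a step is no worse than its mean. ∎

**Lemma 4.2 (Convexity).** Every rounding of $x$ satisfies

$$l(x)+\frac{L_1C}{2}\le\mathsf{OPT}-Q_x(\beta^*)+L_1C-\frac{\mu W}{2}.$$

*Proof.* The direction $\beta^*-(x+\xi)$ is $(s+k)$-sparse. Moving from $x$ in this direction gives

$$l(\beta^*-\xi)\ge l(x)+\langle\nabla l(x),\beta^*-x-\xi\rangle+\frac\mu2\|\beta^*-x-\xi\|^2 .$$

Since $\mathbb E\xi=0$, the right side has mean $l(x)+Q_x(\beta^*)+\mu W/2$. By Lemma 4.1, the left side has mean at most $\mathsf{OPT}+L_1C/2$. Rearranging proves the claim. ∎

### 4.2 Rounding a balanced pair

*Proof of Theorem 1.2.* Existence is Lemma 3.1. Let $B=B(\beta)$. If $B=0$, then $\lambda=0$ and $\beta$ is a $k$-sparse global minimizer of $l$.

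Otherwise, note that $q=s-k\ge(2\kappa_1-1)k\ge1$. Let $X_1,\dots,X_q$ be independent, each equal to $(B/q)a_i$ with probability $\sigma_i(\beta)/B$ for $i>k$. Then $\beta+\xi=(\beta-\tau)+\sum_jX_j$ is $s$-sparse, and

$$C=\frac{B^2}{q},\qquad W=\frac{B^2-\|\tau\|^2}{q}.$$

Algorithm 2 makes the greedy choice at each step. Lemmas 4.1, 4.2 and 3.2 show that its output satisfies

$$
\begin{aligned}
l(\tilde\beta)-\mathsf{OPT}&\le\frac{k\lambda^2}{2\mu}-\lambda B-\frac\mu2\|\tau\|^2+\frac{L_1B^2}{q}-\frac{\mu(B^2-\|\tau\|^2)}{2q}\\
&\le\frac{\mu B^2}{2}\Big(\frac{2\kappa_1-1}{q}-\frac1k\Big)\le0 .
\end{aligned}
$$

The second line uses $\lambda=\mu B/k$ and $q\ge1$. ∎

## 5 Query lower bounds

This section proves Theorem 1.4. We take $\delta\in(0,1)$ sufficiently small in terms of $\bar\kappa$ and $\varepsilon$, set $c=\delta^2/64$, and take $k_0$ sufficiently large in terms of $\delta$.

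### 5.1 The hard functions

Let $\alpha\in[0,1]$ and $M\ge0$ be parameters. For a $k$-set $K\subseteq[n]$, put $u=\mathbf 1_K/\sqrt k$ and

$$f(x)=\frac12\|x\|^2+\frac M2\langle\mathbf 1,x\rangle^2-\langle\mathbf 1,x\rangle,\qquad l_K(x)=f(x)-\frac\alpha2\big(\langle u,x\rangle-\delta\|x\|\big)_+^2 .$$

The function $l_K$ is continuously differentiable. Its value and gradient agree with those of $f$ outside the open convex cone $\mathcal C_K=\{x:\langle u,x\rangle>\delta\|x\|\}$.

**Lemma 5.1 (Curvature).** For all $x$ and $d$, the quantity $D=2\big(l_K(x+d)-l_K(x)-\langle\nabla l_K(x),d\rangle\big)$ satisfies

$$(1-3\delta)\|d\|^2-\alpha\langle u,d\rangle^2\ \le\ D-M\langle\mathbf 1,d\rangle^2\ \le\ (1+\delta)\|d\|^2 .$$

*Proof.* For $x\in\mathcal C_K$, write $\hat x=x/\|x\|$ and $v=u-\delta\hat x$. The Hessian of $\frac12(\langle u,x\rangle-\delta\|x\|)^2$ is

$$vv^\top-\delta\big(\langle u,\hat x\rangle-\delta\big)(I-\hat x\hat x^\top).$$

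Its quadratic form at $d$ is at least $-\delta\|d\|^2$ and at most $\langle v,d\rangle^2\le\langle u,d\rangle^2+3\delta\|d\|^2$. A line meets $\mathcal C_K$ in an interval. So along any line in direction $d$, the function $l_K$ is $C^1$, and its second derivative obeys the bounds claimed for $D$ except at two points at most. Integrating twice proves the lemma. ∎

**Lemma 5.2 (Hiding).** For any algorithm making at most $n^{ck}$ queries, there is a set $K$ such that its output on $l_K$ lies in $\mathcal C_K$ with probability at most $n^{-ck}$.

*Proof.* Fix a unit vector $x$ and choose $K$ uniformly. The set $H=\{i:x_i>\delta/(2\sqrt k)\}$ has size at most $4k/\delta^2$, and

$$\langle u,x\rangle\le\frac\delta2+\sqrt{|K\cap H|/k}.$$

Thus $x\in\mathcal C_K$ requires $|K\cap H|\ge r$, where $r=\lceil\delta^2k/4\rceil$. For $n\ge k^2$ and $k\ge k_0$, this has probability at most

$$\binom kr\Big(\frac{|H|}{n}\Big)^r\le\Big(\frac{16ek}{\delta^4n}\Big)^r\le n^{-r/4}\le n^{-4ck}.$$

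Now fix the algorithm's random bits and run it on $f$. With probability at least $1-(n^{ck}+1)n^{-4ck}\ge1-n^{-ck}$ over $K$, all its queries and its output avoid $\mathcal C_K$. On this event its run on $l_K$ is identical. Averaging over the random bits gives the required $K$. ∎

**Lemma 5.3 (Gap).** Let $b=1-\alpha+2\delta$. Every $s$-sparse $x\notin\mathcal C_K$ satisfies

$$\frac{l_K(0)-l_K(x)}{l_K(0)-\mathsf{OPT}}\le\frac{b/k+M}{1/s+M}.$$

*Proof.* Let $R=\langle\mathbf 1,x\rangle$. Since $\|x\|^2\ge R^2/s$,

$$l_K(x)=f(x)\ge\Big(\frac1s+M\Big)\frac{R^2}2-R\ge-\frac1{2(1/s+M)}.$$

On the other hand, $1-\alpha(1-\delta)^2\le b$. So for every $R\ge0$ we have $l_K(R\mathbf 1_K/k)\le(b/k+M)R^2/2-R$. Minimizing over $R$ gives $\mathsf{OPT}\le-1/(2(b/k+M))$. Finally, $l_K(0)=0$. ∎

### 5.2 Choice of parameters

*Proof of Theorem 1.4(a).* Take $M=0$ and $\alpha=1-3\delta-(1+\delta)/\bar\kappa$, which lies in $[0,1]$ for small $\delta$. Lemma 5.1 gives $L_n=1+\delta$ and $\mu_n=(1+\delta)/\bar\kappa$. Also $b\le1/\bar\kappa+6\delta<(1+\varepsilon)/\bar\kappa$. The bound in Lemma 5.3 equals $bs/k$, and Lemma 5.2 finishes the proof. ∎

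*Proof of Theorem 1.4(b).* Let $\rho=s/k\in[1,2\bar\kappa-1-\varepsilon]$, and take

$$\alpha=1-\frac1\rho+3\delta,\qquad M=\frac1{\delta k}\le\delta .$$

For small $\delta$ we have $\alpha\in[0,1]$. By Lemma 5.1, $l_K$ is globally strongly convex with constant $1/\rho-6\delta>0$, and we may take $L_1=1+2\delta$.

Sparse directions have more curvature. Let $d$ have support $P$ with $|P|\le s+k$, and let $\theta=k/(s+k)\le\frac12$. Then

$$\|\mathbf 1_{K\cap P}-\theta\mathbf 1_P\|^2=|K\cap P|(1-2\theta)+|P|\theta^2\le k(1-\theta).$$

Hence $|\langle u,d\rangle|\le\sqrt{1-\theta}\,\|d\|+\theta|\langle\mathbf 1,d\rangle|/\sqrt k$. Squaring and using $(p+p')^2\le(1+\delta)p^2+(1+1/\delta)p'^2$ gives

$$\langle u,d\rangle^2\le(1-\theta+\delta)\|d\|^2+M\langle\mathbf 1,d\rangle^2 .$$

By Lemma 5.1 we may therefore take

$$\mu_{s+k}=1-4\delta-\alpha(1-\theta)\ge\frac{2}{1+\rho}-7\delta\ge\frac2{2\bar\kappa-\varepsilon}-7\delta .$$

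So $L_1/\mu_{s+k}\le\bar\kappa$ for small $\delta$. Finally, $b=1/\rho-\delta$, and the bound in Lemma 5.3 equals

$$1-\frac{\delta}{1/\rho+1/\delta}\le1-\frac{\delta^2}{2}<1-c .$$

Apply Lemma 5.2. ∎

## A Computing the LASSO pairs

Running times count queries, real arithmetic operations and frame computations. The constant $\mu$ and the relevant smoothness constant $L\in\{L_s,L_1\}$ are given.

If $\nabla l(0)=0$, then $0$ is optimal. Otherwise, in both appendices we rescale $l$ and its argument so that $\mu=\|\nabla l(0)\|=1$. This replaces $\varepsilon$ by $\mu\varepsilon/\|\nabla l(0)\|^2$, which we may assume is at most $1$.

**Proposition A.1.** The guarantees of Theorems 1.1 and 1.2 can be achieved up to additive error $\varepsilon$ in time polynomial in $n$ and $\log(L/\varepsilon)$.

*Proof.* We find an exactly critical or balanced pair for a slightly perturbed loss. Let $\eta=\varepsilon/32$. The function $l_\eta$ has restricted constants $1+\eta$ and $L+\eta$, so its condition number is no larger than that of $l$. Define $\Theta_2$ using $1+\eta$ in place of $\mu$. The gradient of $l_\eta$ is $\Lambda$-Lipschitz for $\Lambda=tL+\eta$. Hence the function $\psi$ from Lemma 3.1 is Lipschitz with constant $1+(1+\Lambda)\sqrt t/\eta$.

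The ellipsoid method minimizes a convex function bounded by $A$ on a ball to error $\zeta$ in time polynomial in $n$ and $\log(A/\zeta)$ [Bub15, Section 2.2]. Our objective is $\eta$-strongly convex and $\|\beta^\lambda\|\le2/\eta$. So we can compute $z=\beta^\lambda-\nabla l_\eta(\beta^\lambda)$, and hence $\psi(\lambda)$, to any accuracy $\delta$ in time polynomial in $n$ and $\log(L/(\varepsilon\delta))$.

Bisect on $[0,\lambda_0]\subseteq[0,1]$. Stop if the estimate of $\psi$ has absolute value at most $\delta$; otherwise its sign is correct. Since $\psi$ is Lipschitz, logarithmically many steps yield $\lambda$ with $|\psi(\lambda)|\le2\delta$ and $\hat z$ with $\|\hat z-z\|\le\delta$. Set

$$\hat\lambda=\Theta(\hat z),\qquad\hat\beta=\mathcal S_{\hat\lambda}(\hat z),\qquad e=\hat\beta-\hat z-\nabla l_\eta(\hat\beta).$$

Then $|\hat\lambda-\lambda|\le3\delta$ and $\|\hat\beta-\beta^\lambda\|\le4\sqrt t\,\delta$, so $\|e\|\le\delta+4(1+\Lambda)\sqrt t\,\delta$. Choose $\delta$ to make this bound equal to $\varepsilon/16$.

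Let $\hat l=l_\eta+\langle e,\cdot\rangle$, which has the same restricted constants as $l_\eta$. We have $\hat z=\hat\beta-\nabla\hat l(\hat\beta)$, so $(\hat\lambda,\hat\beta)$ is exactly critical or balanced for $\hat l$. Return the point (5) or the output of Algorithm 2, computed for $\hat l$. This point $y$ satisfies

$$\hat l(y)\le\hat l(0)\qquad\text{and}\qquad\hat l(y)\le(1-\gamma)\,l(0)+\gamma\,\hat l(\beta^*),$$

with $\gamma=1$ for Algorithm 2. Both $y$ and $\beta^*$ have norm at most $4$, and $|\hat l-l|\le\varepsilon/2$ on the ball of radius $4$. The claim follows. ∎

## B The sharp threshold for $\kappa_1$

We prove Theorem 1.3 under the normalization of Appendix A, so $L_1=\kappa_1$. Define

$$V(x)=\inf\big\{\mathbb E\|Y-x\|^2:\ Y\text{ is finitely valued and }k\text{-sparse},\ \mathbb EY=x\big\}.$$

This is the squared $k$-support norm minus $\|x\|^2$, but we use only the definition. The algorithm descends on $\Phi=l+V/2$ and never evaluates $V$.

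### B.1 Rounding by elimination

Let $N=\|x\|_0$. If $N\le s$, use the empty rounding. Otherwise fix a frame of $x$ and perform steps $j=N-1,\dots,s$ as follows. Before step $j$, the current vector has $j+1$ positive coefficients $c_i$.

1. Let $m_j$ be the unique solution of $\sum_i(1-c_i/m_j)_+=1$, where the sum is over these coefficients.
2. Draw an index $I$ with $\Pr[I=i]=(1-c_i/m_j)_+$.
3. Raise every positive coefficient below $m_j$ to $m_j$, and then set coefficient $I$ to zero.

The increment is $X_j$ minus its conditional mean, for $X_j=-m_ja_I$. The multiset of coefficients after a step does not depend on $I$, so the $m_j$ are nonrandom. This is therefore a rounding, with cost $C=\sum_{j=s}^{N-1}m_j^2$.

**Lemma B.1.** If $s\ge(2\kappa_1-1)k+2$, then $W\le V(x)$ and $2\kappa_1C\le V(x)+W$.

*Proof.* Assume $N>s$, since otherwise $C=W=0$. Write $\sigma_i=\sigma_i(x)$, $m_N=\sigma_N$ and $m=m_s$.

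*Bounding the cost.* Before step $j$, all positive coefficients are at least $m_{j+1}$. Hence $m_j>m_{j+1}$, and

$$jm_j=\sum_i\min\{c_i,m_j\}\ge(j+1)m_{j+1}.$$

The conditional variance of step $j$ is $\sum_ic_i(m_j-c_i)_+\ge m_{j+1}m_j\ge m_{j+1}^2$. These two facts give

$$C\le s^2m^2\sum_{j\ge s}\frac1{j^2}\le\frac{s^2m^2}{s-1/2}\le(s+1)m^2,\qquad W\ge C-m^2. \tag{6}$$

*Computing the variance.* Coefficients with $\sigma_i\ge m$ never change, and every other coefficient ends at $0$ or $m$. Let $u_i=\min\{\sigma_i,m\}$. Since the rounding is unbiased, coefficient $i$ survives with probability $u_i/m$. Therefore

$$\sum_iu_i=sm,\qquad W=\sum_iu_i(m-u_i)=sm^2-\sum_iu_i^2 .$$

*Bounding $V$ from below.* Let $M=sm/k\ge m$ and $w=\sum_i\max\{\sigma_i,M\}a_i$. Every $k$-sparse $Y$ satisfies

$$2\langle w,Y\rangle-\|Y\|^2\le\sum_{i\le k}\sigma_i(w)^2\le kM^2+\sum_i(\sigma_i^2-M^2)_+ .$$

Take expectations with $\mathbb EY=x$, and use $\mathbb E\|Y-x\|^2=\mathbb E\|Y\|^2-\|x\|^2$. This gives

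$$
\begin{aligned}
V(x)&\ge\sum_i\big(M^2-(M-\sigma_i)_+^2\big)-kM^2\\
&\ge\sum_i(2Mu_i-u_i^2)-kM^2=W+\frac{s(s-k)}{k}m^2 .
\end{aligned}\tag{7}
$$

In particular $W\le V(x)$.

*Combining the bounds.* The hypothesis says that $0\le2(\kappa_1-1)\le(s-k-2)/k$. By (6) and (7),

$$2\kappa_1C-2W\le2(\kappa_1-1)C+2m^2\le\frac{(s-k-2)(s+1)+2k}{k}m^2\le\frac{s(s-k)}km^2\le V(x)-W. \qquad∎$$

### B.2 Descent

> **Algorithm 3: Averaged thresholding with elimination.**
> 1. Set $\eta=\varepsilon/(49t^3\kappa_1^3)$, $T=\lceil1/(\eta\varepsilon)\rceil$ and $x_0=0$.
> 2. For $j=0,\dots,T-1$, let $y_j$ be the sum of the first $k$ frame terms of $x_j-\nabla l(x_j)$, and set $x_{j+1}=(1-\eta)x_j+\eta y_j$.
> 3. Round each $x_j$ by elimination, choosing the outcome of least loss at every step. Return the best result.

*Proof of Theorem 1.3.* Let $U(x)=l(x)+\kappa_1C/2$, where $C$ is the cost of the elimination rounding of $x$. By Lemma 4.1, it suffices to show that $U(x_j)\le\mathsf{OPT}+\varepsilon$ for some $j\le T$. Suppose this fails for every $j$.

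Lemmas B.1 and 4.2 give, for every $x$,

$$U(x)\le\Phi(x),\qquad U(x)\le\mathsf{OPT}-Q_x(\beta^*)+\frac{V(x)}2. \tag{8}$$

Consider an iterate $x=x_j$ with $\Phi(x)\le l(0)$, and let $y=y_j$. By Lemma 4.1 and restricted strong convexity at $0$,

$$l(0)\ge U(x)\ge\mathbb E\,l(x+\xi)\ge l(0)+\langle\nabla l(0),x\rangle+\frac12\|x\|^2 .$$

Hence $\|x\|\le2$, and

$$\|y-x\|\le2\|x\|+\|\nabla l(x)\|\le5+2t\kappa_1\le7t\kappa_1 .$$

Mixing a distribution of mean $x$ with the point mass at $y$ shows that $V(x_{j+1})\le(1-\eta)V(x)+\eta\|y-x\|^2$. Since $l$ is $t\kappa_1$-smooth, we obtain

$$\Phi(x_{j+1})\le\Phi(x)+\eta\Big(Q_x(y)-\frac{V(x)}2\Big)+\frac{\eta^2t\kappa_1}{2}\|y-x\|^2 .$$

The last term is at most $\eta\varepsilon/2$. By (3), $y$ is a nearest $k$-sparse point to $x-\nabla l(x)$, so it minimizes $Q_x$ over $k$-sparse points. Then (8) gives

$$Q_x(y)-\frac{V(x)}2\le\mathsf{OPT}-U(x)<-\varepsilon .$$

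Thus $\Phi(x_{j+1})\le\Phi(x_j)-\eta\varepsilon/2$.

Since $\Phi(x_0)=l(0)$, induction gives $\Phi(x_T)\le l(0)-\frac12$. Restricted strong convexity at $0$ gives $\mathsf{OPT}\ge l(0)-\frac12$. Hence $U(x_T)\le\Phi(x_T)\le\mathsf{OPT}$, a contradiction. Each rounding uses $O(t^2)$ evaluations of $l$, so the running time is as claimed. ∎
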